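\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\LL}{{\mathbf L}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\Tr}{{\rm Tr}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The exact threshold for almost everywhere matrix recovery]{The exact threshold for almost everywhere matrix recovery from generic and discrete measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $p\times q$ matrices of rank at most $r<\min(p,q)$ form a variety of dimension $K=(p+q)r-r^2$. Rong, Wang and Xu proved that $K+1$ generic linear measurements determine almost all of them, and left the case of $K$ measurements as a conjecture. We prove that $K$ generic measurements fail, over $\R$ as well as over $\C$ and for every admissible class of measurement matrices. This settles the conjecture in a stronger form. For the standard classes and $N\ge K$ generic measurements, we show that the set of unrecoverable matrices is empty or has dimension exactly $2K-N$. We also remove the assumption of genericity. For independent entries whose atoms are bounded away from one, such as random signs, the probability of almost everywhere recovery jumps from $O(K^{-1/2})$ at $N=K$ to $1-O(K^{-1/2})$ at $N=K+1$, uniformly in $p$, $q$ and $r$.
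\end{abstract}
\maketitle

\section{Introduction}

\subsection{Matrix Recovery Problems}

In matrix recovery an unknown matrix is to be determined from a small number of linear measurements, given that it belongs to a known set. Let $\F=\R$ or $\C$, and write $\langle A,P\rangle=\Tr(A^TP)$. A sequence $\A=(A_j)_{j=1}^N$ in $\F^{p\times q}$ defines the measurement map
\[
  \LL_\A(P)=(\langle A_1,P\rangle,\dots,\langle A_N,P\rangle)^T .
\]
The set of most interest is
\[
  \M_r(\F):=\{P\in\F^{p\times q}:\ \rank(P)\le r\},
\]
which has dimension $K=(p+q)r-r^2$. After transposing we may assume $p\le q$. The problem is linear when $r=p$, so throughout the paper
\[
  1\le r<p\le q .
\]

\subsection{Almost Everywhere Matrix Recovery}

For a variety $\M\subset\F^{p\times q}$, the matrices that cannot be recovered form the {\em exceptional set}
\[
  \E_\A:=\{P\in\M:\ \LL_\A(Q)=\LL_\A(P)\text{ for some }Q\in\M,\ Q\ne P\}.
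\]
Following Rong, Wang and Xu \cite{RWX}, we say that $\A$ has the {\em almost everywhere $\M$-recovery property} if $\E_\A$ is a null set in $\M$. Since $\E_\A$ is semialgebraic, this means $\dim\E_\A<\dim\M$. For $\M=\M_r(\F)$ we call it the {\em almost everywhere rank $r$ recovery property}.

We consider three questions. What happens when the number of measurements equals $\dim\M$? How large is the exceptional set when there are more measurements? Does the threshold change when the measurements come from a discrete distribution, to which statements about generic $\A$ do not apply?

\subsection{Related Work}

Eldar, Needell and Plan \cite{ENP} showed that $K+1$ Gaussian measurements almost surely determine a fixed square matrix of rank $r$. The main theorems of \cite{RWX} state that the almost everywhere rank $r$ recovery property fails for $N<K$, and that for $N>K$ it holds when $\A$ has an absolutely continuous law or is generic in certain varieties. For $N=K$ it is conjectured in \cite{RWX} that, over both fields, (a) some $\A$ has the property, and (b) the set of such $\A$ is not dense.

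Breiding, Gesmundo, Micha{\l}ek and Vannieuwenhoven \cite{BGMV} proved that $\dim\M+1$ generic measurements suffice for general algebraic models. Gesmundo, Grosdos and Uschmajew \cite{GGU} allowed the measurements to be generic in any irreducible variety that spans the dual space.

Two parts of the conjecture follow from classical facts recalled in these papers. The $K$ entries in the first $r$ rows and columns determine almost every matrix of rank $r$, which gives (a) \cite[Section 3.1]{GGU}. Over $\C$, a generic fiber of $K$ unconstrained generic measurements has $\deg\M_r(\C)>1$ points, which gives (b) for $\F=\C$ \cite[Answer 2]{BGMV}. This count does not decide the real case, because the other points of the fiber need not be real (see Remark \ref{rem:cubic}). In the related problem of complex phase retrieval, Xu \cite{Xu26} recently proved that $2d-1$ intensity measurements never determine almost all vectors in $\C^d$.

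For measurement matrices with independent entries of mean zero, variance one and bounded fourth moment, Kabanava, Kueng, Rauhut and Terstiege \cite{KKRT} proved uniform and stable recovery from $N\ge Cr(p+q)$ measurements. Their conclusion is stronger than almost everywhere recovery, but it locates $N$ only up to a constant factor. We know of no earlier result giving the exact threshold for a discrete distribution.

\subsection{Our Contribution}

Our first theorem replaces the absolute continuity in \cite[Theorem 1.1]{RWX} by independence and a bound on atoms, and adds the matching lower bound. The entries need not be identically distributed and need not have any moments.

\begin{theo}\label{theo:random}
Let $0<\theta<1$. Assume that the $Npq$ entries of $A_1,\dots,A_N\in\F^{p\times q}$ are independent, and that each takes any given value with probability at most $\theta$. Let $\pi_N$ be the probability that $\A$ has the almost everywhere rank $r$ recovery property. Then $\pi_N=0$ for $N<K$, and
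\[
  \pi_K\le \frac{C}{\sqrt K},\qquad\qquad \pi_N\ge 1-\frac{C}{\sqrt K}\quad\text{for }N\ge K+1 .
\]
If the entries are real, then $\pi_N\ge1-Ce^{-cK}$ for $N\ge K+1$. The constants $C,c>0$ depend only on $\theta$.
\end{theo}

Since $K>q$, the error terms tend to zero as the matrices grow, whatever the rank.

Our second theorem closes the case left open in \cite[Theorem 1.2]{RWX} and gives the size of the exceptional set. Admissibility is recalled in Definition \ref{defi:adm}. It holds for every irreducible variety that spans $\F^{p\times q}$.

\begin{theo}\label{theo:generic}
Let $\M=\M_r(\F)$, let $V_1,\dots,V_N\subseteq\F^{p\times q}$ be admissible, and set $V=V_1\times\dots\times V_N$.
\begin{itemize}
\item[\rm (i)] If $N=K$ and $\A$ is any sequence with the almost everywhere rank $r$ recovery property, then $\LL_\A$ vanishes at a nonzero complex matrix of rank at most $r$.
\item[\rm (ii)] A generic $\A\in V$ has the property if $N\ge K+1$, and does not have it if $N\le K$.
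\item[\rm (iii)] Let $N\ge K$. Assume that $\F=\C$, or that $\F=\R$ and each $V_j$ is one of the following sets:
\begin{itemize}
\item[\rm (A)] $\M_s(\R)$, where $1\le s\le p$;
\item[\rm (B)] the orthogonal matrices, where $p=q\ge3$;
\item[\rm (C)] the matrices of rank $s$ with $A^2=A$, where $1\le s<p=q$.
\end{itemize}
Then for a generic $\A\in V$, either $\E_\A=\emptyset$ or $\dim\E_\A=2K-N$. For $\F=\C$ the second case occurs exactly when $N<\dim\M_{\min(2r,p)}(\C)$.
\end{itemize}
\end{theo}

In particular, the set in part (b) of the conjecture is nowhere dense and has measure zero. Parts (i) and (iii) are deduced from results on general varieties. These also show that the bounds in \cite[Section 4.2]{RWX} for almost everywhere recovery of symmetric and Hermitian matrices are sharp. Over $\R$ we do not determine when $\E_\A$ can be empty, which is the separate problem of recovering all matrices \cite{Xu15}.

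Section 2 collects the tools from algebraic geometry and probability. Section 3 contains the results on general varieties. In Section 4 we prove Theorem \ref{theo:generic}, then Theorem \ref{theo:random}, and finally treat rank one measurements.

\section{Background from algebraic geometry and probability}

\subsection{Admissible varieties}

Here and in Section 3 we work in $\F^n$ with the bilinear pairing $\langle x,y\rangle=\sum x_iy_i$. Orthogonality always refers to this pairing. We write $\LL$ for $\LL_\A$ and for its extension to $\C^n$. Dimensions are taken over $\F$.

We use the following standard facts; see \cite{BCR,Harris}.
\begin{itemize}
\item[(F1)] If all nonempty fibers of a semialgebraic map $f$ on $X$ have dimension at least (at most) $k$, then $\dim X$ is at least (at most) $\dim f(X)+k$. The points whose fiber has a given dimension form a semialgebraic set.
\item[(F2)] A closed semialgebraic subset of real codimension at least two does not disconnect a connected semialgebraic manifold.
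\item[(F3)] The dimension of a semialgebraic subset of $\R^n$ equals the complex dimension of its Zariski closure in $\C^n$.
\item[(F4)] If $X\subset\C^n$ is an irreducible algebraic cone and $X\cap\ker\LL=\{0\}$, then $\LL|_X$ is proper and has finite fibers. If moreover $N=\dim X$, then $\LL|_X$ maps onto $\C^N$ and is a covering over the complement of a proper algebraic subset.
\end{itemize}

By a {\em model of dimension $K\ge1$} we mean a set $\M=\bar\M\cap\F^n$, where $\bar\M\subset\C^n$ is an irreducible algebraic cone of dimension $K$ defined over $\F$, such that every nonempty open subset of $\M$ has dimension $K$. Unless stated otherwise, the topology is the Euclidean one. The set $\M_r(\F)$ is a model, since the manifold of matrices of rank $r$ is dense in it.

If $\dim\E_\A<K$, then $\LL$ is injective on the $K$-dimensional set $\M\setminus\E_\A$. So, as in \cite{RWX}, almost everywhere recovery requires $N\ge K$.

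\begin{defi}\label{defi:adm}
A smooth semialgebraic submanifold $V\subset\F^n$ is {\em admissible} if no nonzero $\F$-linear form vanishes on a nonempty open subset of $V$. For $\F=\R$, it is {\em balanced} if every nonzero linear form takes both signs on every neighborhood in $V$ of each of its zeros. A variety is admissible or balanced if its manifold of smooth points of top dimension is.
\end{defi}

Admissibility is the condition of Wang and Xu \cite{WX}, taken with respect to all nonzero linear forms. Balanced sets are admissible. A statement holds for a {\em generic} point if it holds outside a semialgebraic subset of smaller dimension. The next lemma is a form of the dimension count in \cite{WX,RWX,GGU}.

\begin{lem}\label{lem:cut}
Let $\M$ be a model of dimension $K$, let $N\ge K$, and let $V_1,\dots,V_N$ be admissible. For a generic $\A\in V_1\times\dots\times V_N$ we have $\bar\M\cap\ker\LL=\{0\}$, and the set
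\[
  Y_\A:=\{(P,Q)\in\M\times\M:\ P\ne Q,\ \LL(P)=\LL(Q)\}
\]
is empty or has dimension at most $2K-N$.
\end{lem}

\begin{proof}
Draw the $A_j$ independently, with positive densities on the $V_j$. For a fixed nonzero $D\in\C^n$, the set $\{A\in V_j:\langle A,D\rangle=0\}$ is semialgebraic with empty interior, hence null. (For $\F=\R$, consider the real and imaginary parts of $D$.)

Start from $\{(P,Q)\in\bar\M^2:P\neq Q\}$ and impose the equations $\langle A_j,P-Q\rangle=0$ one at a time. Before step $j$, choose a point in each irreducible component of the current set. Almost surely the $j$-th equation fails at all these points, so the dimension drops at every step until the set is empty. With (F3) this gives the bound on $Y_\A$.

The same argument applied to $\bar\M\setminus\{0\}$ shows that the cone $\bar\M\cap\ker\LL$ is almost surely finite, hence equal to $\{0\}$. The set of $\A$ for which either conclusion fails is semialgebraic and null, so it has smaller dimension.
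\end{proof}

\subsection{Kernels of random matrices}

Fix $0<\theta<1$. The letters $C,c$ denote positive constants that depend only on $\theta$ and may change from line to line. A random vector or matrix is {\em spread} if its entries are independent and have no atom larger than $\theta$. We quote two results.
\begin{itemize}
\item[(P1)] A sum of $s$ independent real random variables with atoms at most $\theta$ has atoms at most $C/\sqrt s$. This is the Kolmogorov--Rogozin inequality; see \cite[Theorem 3.2]{HKS}.
\item[(P2)] A real spread $n\times n$ matrix is singular with probability at most $Ce^{-cn}$. See \cite[Theorem 1.4]{BVW} and \cite[Section 1.1]{HKS}.
\end{itemize}

The bound (P1) also holds for complex variables. Indeed, only countably many lines in $\C$ join two atoms of a variable $\xi$ or have positive mass under the atomless part of its law. Hence ${\rm Re}(e^{i\alpha}\xi)$ has the same largest atom as $\xi$ for all but countably many $\alpha$, and one $\alpha$ serves all the summands. We need (P2) only for the exponential bound in Theorem \ref{theo:random}.

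The next lemma follows classical arguments of Koml\'os \cite{Kom} and Odlyzko \cite{Odl}.

\begin{lem}\label{lem:spread}
\begin{itemize}
\item[\rm (A)] Let $X\in\F^n$ be spread and let $W\subset\F^n$ be a subspace of dimension $k\ge1$. Then $\PP(X\perp W)\le\theta^k$. If every nonzero vector of $W$ has at least $s$ nonzero coordinates, then $\PP(X\perp W)\le C\theta^{k-1}/\sqrt s$.
\item[\rm (B)] Let $X_1,\dots,X_m\in\F^n$ be independent and spread, with $m\ge n/4$. With probability at least $1-Ce^{-cn}$, every nonzero vector orthogonal to all of them has at least $cn$ nonzero coordinates.
\end{itemize}
\end{lem}

\begin{proof}
(A) Take a basis $w_1,\dots,w_k$ of $W$ in reduced echelon form, with pivots $i_1,\dots,i_k$. The event $\langle w_1,X\rangle=0$ does not involve the coordinates $i_2,\dots,i_k$ of $X$. Its probability is at most $\theta$, and at most $C/\sqrt s$ under the extra hypothesis, by (P1). Given the other coordinates, the remaining $k-1$ equations prescribe the values of the coordinates $i_2,\dots,i_k$. This contributes a factor of at most $\theta^{k-1}$.

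(B) We may take $m=\lceil n/4\rceil$. Let $s=\lfloor\gamma n\rfloor$ with $\gamma>0$ small, and fix a set $I$ of $s$ coordinates. Reveal the restrictions of $X_1,\dots,X_m$ to $I$ in turn. While they do not span $\F^I$, the next one lies in the current span with conditional probability at most $\theta$. If they never span $\F^I$, this happens at least $m-s$ times, which has probability at most $\binom ms\theta^{m-s}$. Summing over $I$ gives at most $\binom ns^2\theta^{n/4-s}$, which is exponentially small for small $\gamma$. Outside this event no nonzero orthogonal vector is supported on $s$ coordinates.
\end{proof}

\begin{lem}\label{lem:kernel}
Let $G$ be a spread $K\times(K+1)$ matrix and let $f$ be a nonzero quadratic form on $\F^{K+1}$. With probability at least $1-C/\sqrt K$, the kernel of $G$ is spanned by one vector $w$, this vector has at least $cK$ nonzero coordinates, and $f(w)\ne0$.
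\end{lem}

\begin{proof}
Let $W_j$ be the common kernel of the first $j$ rows, and let $m=\lceil(K+1)/4\rceil$. Let $\mathcal S$ be the event that every nonzero vector of $W_m$ has at least $cK$ nonzero coordinates. By Lemma \ref{lem:spread}(B), $\PP(\mathcal S)\ge1-Ce^{-cK}$.

Call $j$ {\em good} if $\dim W_j=K+1-j$ and $f$ is not identically zero on $W_j$. Then $0$ is good. If $j<K$ is good, then $f$ vanishes on at most two hyperplanes of $W_j$. So $j+1$ is good unless row $j+1$ is orthogonal to $W_j$ or to one of these hyperplanes. All these subspaces have dimension at least $K-j\ge1$.

By Lemma \ref{lem:spread}(A), given the first $j$ rows this has probability at most $3\theta^{K-j}$. If $j\ge m$ and $\mathcal S$ holds, it has probability at most $C\theta^{K-j-1}/\sqrt K$. Sum the first bound over $j<m$ and the second over $m\le j<K$. We find that, with probability at least $1-C/\sqrt K$, the event $\mathcal S$ holds and $K$ is good.
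\end{proof}

\section{The Exact Threshold: General Results}

In this section $\M$ is any model of dimension $K$. We first show that when $N=K$, a finite linear map that recovers almost every point of $\M$ recovers every point. Over $\R$ the proof counts preimages modulo two. Parity arguments of this kind are familiar from the study of injective real polynomial maps; see \cite{BBR}.

\begin{theo}\label{theo:critical}
Let $N=K$ and assume that $\bar\M\cap\ker\LL=\{0\}$. Then $\A$ has the almost everywhere $\M$-recovery property if and only if $\LL:\M\to\F^K$ is a homeomorphism.
\end{theo}

\begin{proof}
Only the forward implication needs proof, so let $\dim\E_\A<K$. By (F3) and (F4) there is a proper algebraic subset $\Delta\subset\C^K$ containing $\LL(\E_\A)$ such that $\LL|_{\bar\M}$ is a covering over $\C^K\setminus\Delta$. Thus
\begin{equation}\label{eq:one}
 \text{each point of }\F^K\setminus\Delta\text{ has at most one preimage in }\M .
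\end{equation}

Fix $y\in\LL(\M)$. Choose disjoint open balls $B_P\subset\C^n$ centered at the finitely many points $P\in\bar\M$ with $\LL(P)=y$. By properness there is an open ball $U\subset\C^K$ centered at $y$ whose preimage in $\bar\M$ lies in $\bigcup_P B_P$. The part of this preimage inside a given $B_P$ is therefore itself a covering over $U\setminus\Delta$. Since $U\setminus\Delta$ is connected, all its points have the same number $m(P)$ of preimages in $\bar\M\cap B_P$.

Now let $P\in\M$ with $\LL(P)=y$. We claim that
\begin{equation}\label{eq:cover}
  (U\cap\F^K)\setminus\Delta\ \subseteq\ \LL(\M\cap B_P).
\end{equation}
The set $\M\cap\LL^{-1}(\Delta)$ has dimension less than $K$, while every neighborhood of $P$ in $\M$ has dimension $K$. So some $y'\in(U\cap\F^K)\setminus\Delta$ has a preimage in $\M\cap B_P$, and by \eqref{eq:one} it has exactly one.

If $\F=\C$, this gives $m(P)=1$ and hence \eqref{eq:cover}. If $\F=\R$, then $\bar\M\cap B_P$ is invariant under complex conjugation, so the nonreal preimages of a real point come in pairs. Applying this to $y'$ shows that $m(P)$ is odd. Every real point of $U\setminus\Delta$ then has a real preimage in $\bar\M\cap B_P$, which is \eqref{eq:cover}.

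If two distinct points of $\M$ were mapped to $y$, then \eqref{eq:cover} for these two points would contradict \eqref{eq:one}. So $\LL$ is injective on $\M$. The set $\LL(\M)$ is closed by properness, and $\Delta\cap\F^K$ is nowhere dense in $\F^K$. Hence \eqref{eq:cover} gives $U\cap\F^K\subset\LL(\M)$. Therefore $\LL(\M)$ is open and closed, and equals $\F^K$. A proper continuous bijection onto $\F^K$ is a homeomorphism.
\end{proof}

\begin{remark}\label{rem:cubic}
Over $\R$, a nonlinear model can be recovered by an open set of $K$-tuples. Let $\M\subset\R^3$ be the zero set of $g=z^3+(x^2+y^2)z-x^3$. The derivative of $g$ in the direction $v=(0,0,1)$ is a positive definite quadratic form, and the same is true for all nearby $v$. So $g$ is strictly increasing on every line parallel to $v$, and any two measurements with common kernel $\R v$ are injective on $\M$. Thus $\deg\bar\M>1$ does not imply generic failure at $N=K$ over $\R$.
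\end{remark}

We next find the dimension of the exceptional set. Over $\R$ one equation can lower the dimension by more than one, and the balance condition serves to exclude this.

\begin{theo}\label{theo:dimension}
Let $N\ge K$, let $V_1,\dots,V_N$ be admissible, and let $\A$ be generic in $V=V_1\times\dots\times V_N$. If $\E_\A\ne\emptyset$, then $\dim\E_\A\le2K-N$. Equality holds if $\F=\C$, or if $\F=\R$ and all $V_j$ are balanced.
\end{theo}

\begin{proof}
By Lemma \ref{lem:cut} and (F4), the projection $(P,Q)\mapsto P$ of $Y_\A$ onto $\E_\A$ has finite fibers. So $\dim\E_\A=\dim Y_\A\le 2K-N$. For $\F=\C$, the set $Y_\A$ is defined by $N$ equations in an irreducible variety of dimension $2K$, and Krull's theorem gives equality.

Let $\F=\R$ and let the $V_j$ be balanced manifolds. Put $v=\dim V$. Suppose that the semialgebraic set
\[
 \{\A\in V:\ Y_\A\ne\emptyset,\ \dim Y_\A<2K-N\}
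\]
has dimension $v$. It then contains a product $U=U_1\times\dots\times U_N$ of nonempty connected open semialgebraic sets $U_j\subset V_j$. By (F1), the set
\[
 I=\{(P,Q,\A):\ \A\in U,\ (P,Q)\in Y_\A\}
\]
has dimension less than $v+2K-N$.

Choose $(P,Q,\A)\in I$. The nonzero form $\langle\,\cdot\,,P-Q\rangle$ vanishes at $A_j$, so it takes both signs on $U_j$ for every $j$. By continuity, the same holds for $\langle\,\cdot\,,P'-Q'\rangle$ for all $(P',Q')$ in a semialgebraic neighborhood $O$ of $(P,Q)$ in $\M\times\M$. The zero set of this form disconnects $U_j$, so by (F2) it has dimension at least $\dim V_j-1$. Hence the fiber of $I$ over each point of $O$ has dimension at least $v-N$. As $\dim O=2K$, we obtain $\dim I\ge v+2K-N$, a contradiction.
\end{proof}

\section{Cases of the Exact Threshold}

\subsection{Measurements from algebraic varieties}

We first verify the balance condition. The perturbations used here refine those by which admissibility is checked in \cite[Proposition 4.1]{RWX}.

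\begin{prop}\label{prop:balanced}
The sets {\rm (A)}, {\rm (B)} and {\rm (C)} of Theorem \ref{theo:generic} are balanced.
\end{prop}

\begin{proof}
Let $V$ be one of these sets. Suppose that $\ell(A)=\Tr(BA)$ vanishes at $A_0\in V$ and is nonnegative near $A_0$ in $V$. Since $\ell$ may be replaced by $-\ell$, it suffices to prove that $B=0$.

(A) Write $A_0=X_0Y_0^T$ with $X_0\in\R^{p\times s}$ and $Y_0\in\R^{q\times s}$. The polynomial $\ell(XY^T)$ has degree at most one in each variable, so it is harmonic. It has the local minimum $0$ at $(X_0,Y_0)$, so it vanishes identically. Hence $B=0$.

(B) Multiplying by $A_0^T$, we may assume $A_0=I$. For each skew-symmetric $S$, the function $t\mapsto\ell(e^{tS})$ has a local minimum at $0$. So $\Tr(BS)=0$ and $\Tr(BS^2)\ge0$. The first condition says that $B$ is symmetric. Let $\lambda_1,\dots,\lambda_p$ be its eigenvalues. Rotations in the plane of two eigenvectors give $\lambda_i+\lambda_k\le0$ for $i\ne k$. Since $\sum\lambda_i=\ell(I)=0$, all these inequalities are equalities. As $p\ge3$, it follows that $B=0$.

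(C) After a conjugation, $A_0={\rm diag}(I_s,0)$. For all $X\in\R^{(p-s)\times s}$ and $Y\in\R^{s\times(p-s)}$ the matrix
\[
  A(X,Y)=\begin{pmatrix}I\\X\end{pmatrix}\begin{pmatrix}I-YX&Y\end{pmatrix}
\]
lies in $V$. Write $B$ in blocks. Then $\Tr(B_{11})=\ell(A_0)=0$ and
\[
 \ell(A(X,Y))=\Tr\bigl(B_{12}(X-XYX)\bigr)+\Tr(B_{21}Y)+\Tr\bigl((B_{22}X-XB_{11})Y\bigr).
\]
The linear terms must vanish, so $B_{12}=0$ and $B_{21}=0$. The last term is bilinear in $(X,Y)$ and nonnegative near the origin, so it is zero. Thus $B_{22}X=XB_{11}$ for all $X$, which forces $B=\lambda I$. Finally, $\Tr(B_{11})=0$ gives $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:generic}]
Put $t=\min(2r,p)$. The differences of elements of $\M_r(\F)$ are exactly the elements of $\M_t(\F)$.

(i) The matrices supported on the first $t$ rows form a linear subspace of $\M_t(\F)$ of dimension $tq$. We have $tq>K$, because
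\[
  2rq-K=r(q-p)+r^2>0,\qquad pq-K=(p-r)(q-r)>0 .
\]
So for $N=K$ the kernel of $\LL$ contains a nonzero element of $\M_t(\F)$, and $\LL$ is not injective on $\M_r(\F)$. Theorem \ref{theo:critical} now gives (i).

(ii) The case $N<K$ was noted in Section 2. The case $N=K$ follows from (i) and Lemma \ref{lem:cut}, and the case $N>K$ from Theorem \ref{theo:dimension}.

(iii) The dichotomy follows from Theorem \ref{theo:dimension} and Proposition \ref{prop:balanced}. For $\F=\C$, the set $\E_\A$ is nonempty if and only if $\M_t(\C)\cap\ker\LL\ne\{0\}$. As in \cite{Xu15}, this holds for every $\A$ when $N<\dim\M_t(\C)$, by Krull's theorem. Otherwise it fails for generic $\A$, by Lemma \ref{lem:cut} applied to $\M_t(\C)$.
\end{proof}

\begin{remark}
Two hypotheses differ from the wording of \cite[Theorem 1.2]{RWX}. In (B) we need $p\ge3$, since the $2\times2$ rotations span only a plane. In (C) we use all idempotents, as in \cite[Proposition 4.1]{RWX}. Orthogonal projections are symmetric and cannot distinguish $P$ from $P^T$, so no number of them has the almost everywhere rank $r$ recovery property.
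\end{remark}

\subsection{Measurements with independent entries}

A discrete distribution may be supported on the set that a genericity statement discards. We therefore give two criteria for an individual $\A$, one for success and one for failure, and then check them with the lemmas of Section 2.

Let $E_{ik}$ be the matrix units. For a set $\Sigma$ of positions, let $\F^\Sigma$ be the space of matrices supported on $\Sigma$. The tangent space of $\M_r(\F)$ at a matrix $P$ of rank $r$ is
\[
 T_P=\{XP+PY:\ X\in\F^{p\times p},\ Y\in\F^{q\times q}\}.
\]
At $P_0=E_{11}+\dots+E_{rr}$ it equals $\F^\Gamma$, where
\[
 \Gamma=\{(i,k):\ i\le r\text{ or }k\le r\},\qquad |\Gamma|=K .
\]

The first criterion adapts the stress matrix test of rigidity theory \cite{Con}, which was carried over to matrix completion in \cite{SC,KTT}. We apply it at the special point $P_0$, where it separates the random entries into two independent groups.

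\begin{prop}\label{prop:success}
Let $N=K+1$. Assume that $\LL$ is injective on $\F^\Gamma$, and let $\omega\in\F^{K+1}$ be a nonzero vector orthogonal to $\LL(\F^\Gamma)$. If $\Omega=\sum_j\omega_jA_j$ has rank $p-r$, then $\A$ has the almost everywhere rank $r$ recovery property.
\end{prop}

\begin{proof}
The hypotheses persist over $\C$, and the real exceptional set lies in the complex one. By (F3) we may therefore assume $\F=\C$. Write $\M=\M_r(\C)$.

Suppose that $P$ has rank $r$ and $\LL$ is injective on $T_P$. Let $\omega_P$ span $\LL(T_P)^\perp$, and let $\Omega_P$ be the corresponding combination of the $A_j$. Then $\Omega_P\perp T_P$, so $\Omega_P^TP=0$ and $\rank(\Omega_P)\le p-r$. Let $\M^\circ$ be the set of those $P$ for which equality holds. In a local frame of the tangent bundle, $\omega_P$ is given by maximal minors, so $\M^\circ$ is Zariski open in $\M$. It contains $P_0$, and hence $\dim(\M\setminus\M^\circ)<K$.

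The Zariski closure $Z$ of $\LL(\M)$ is an irreducible hypersurface in $\C^{K+1}$. Let $Z'$ be the union of its singular locus and the Zariski closure of $\LL(\M\setminus\M^\circ)$. Then $\dim Z'<K$, so $\M\cap\LL^{-1}(Z')$ is a proper subvariety of $\M$. We show that it contains $\E_\A$.

Let $P,Q\in\M$ with $\LL(P)=\LL(Q)=z\notin Z'$. Then $P,Q\in\M^\circ$, and both $\LL(T_P)$ and $\LL(T_Q)$ equal the tangent space of $Z$ at $z$. So $\Omega_P$ and $\Omega_Q$ are proportional. The column spaces of $P$ and $Q$ therefore both equal the $r$-dimensional space $\ker\Omega_P^T$. It follows that $Q-P=PY$ for some $Y$, so $Q-P\in T_P$. Since $\LL$ is injective on $T_P$, we get $Q=P$.
\end{proof}

For the second criterion, set
\[
 \Sigma_0=\{(i,k):\ i\le r\text{ or }k<r\},\qquad
 \Sigma=\Sigma_0\cup\{(r+1,k):\ r\le k\le p\}.
\]
Then $|\Sigma_0|=K-(p-r)$ and $|\Sigma|=K+1$.

\begin{prop}\label{prop:failure}
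Let $N=K$, let $D\in\F^\Sigma\cap\ker\LL$, and put
\[
 y=(0,\dots,0,D_{r,r},\dots,D_{r,q})^T\in\F^q .
\]
Assume that the $K$ vectors
\begin{equation}\label{eq:basis}
 \LL(E_{ik}),\quad (i,k)\in\Sigma_0,\qquad\text{and}\qquad \LL(e_iy^T),\quad r<i\le p,
\end{equation}
are linearly independent. Then $\A$ does not have the almost everywhere rank $r$ recovery property.
\end{prop}

\begin{proof}
The hypothesis implies $y\neq0$. Write $D=D'+D''$, where $D'$ is supported on the first $r$ rows and $D''$ on the others. Let $J=\sum_{i<r}E_{ii}$, and for $t>0$ set
\[
  P_t=tJ+D',\qquad Q_t=tJ-D'' .
\]
Then $P_t-Q_t=D\ne0$ and $\LL(P_t)=\LL(Q_t)$. The matrix $P_t$ is supported on the first $r$ rows. The columns $r,\dots,q$ of $Q_t$ are multiples of $e_{r+1}$. So both matrices lie in $\M_r(\F)$.

Divide the first $r-1$ rows of $P_t$ by $t$ and let $t\to\infty$. This shows that $P_t$ has rank $r$ for large $t$, and that its row space $R_t$ converges to $R={\rm span}(e_1,\dots,e_{r-1},y)\subset\F^q$. The space $T_{P_t}$ consists of the matrices whose last $p-r$ rows lie in $R_t$. It therefore converges to
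\[
  \F^{\Sigma_0}\oplus{\rm span}\{e_iy^T:\ r<i\le p\}.
\]
By hypothesis $\LL$ is injective on this space. Hence $\LL:T_{P_t}\to\F^K$ is an isomorphism for some large $t$, which we fix.

Choose disjoint open neighborhoods $O$ of $P_t$ and $O'$ of $Q_t$ in $\M_r(\F)$. By the inverse function theorem, $\LL(O)$ contains a neighborhood of $\LL(P_t)=\LL(Q_t)$. After shrinking $O'$ we have $\LL(O')\subset\LL(O)$. Thus $O'\subset\E_\A$ and $\dim\E_\A=K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:random}]
We already know that $\pi_N=0$ for $N<K$. Adding measurements can only shrink $\E_\A$, so it suffices to treat $N=K+1$ and $N=K$. By enlarging $C$ we may assume that $K$ is large. The $pq$ vectors $\LL(E_{ik})\in\F^N$ are independent and spread.

\smallskip
{\em The case $N=K+1$.} Let $G$ be the $K\times(K+1)$ matrix with rows $\LL(E_{ik})^T$, $(i,k)\in\Gamma$. By Lemma \ref{lem:kernel}, with probability at least $1-C/\sqrt K$ it has rank $K$ and its kernel is spanned by a vector $\omega$ with at least $cK$ nonzero coordinates. Condition on such a $G$.

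The entries $\Omega_{ik}=\langle\omega,\LL(E_{ik})\rangle$ vanish on $\Gamma$. The remaining entries form a $(p-r)\times(q-r)$ block. They are independent, and by (P1) their atoms are at most $\rho=C/\sqrt K\le 1/2$. Apply the first bound of Lemma \ref{lem:spread}(A) with $\rho$ in place of $\theta$. It shows that row $l$ of the block lies in the span of the earlier rows with probability at most $\rho^{q-r-l+1}$. Therefore
\[
 \PP\bigl(\rank(\Omega)<p-r\mid G\bigr)\le\sum_{l=1}^{p-r}\rho^{q-r-l+1}\le2\rho .
\]
Proposition \ref{prop:success} gives $\pi_{K+1}\ge1-C/\sqrt K$.

Now suppose that the entries are real. By (P2), the event $\mathcal R=\{\rank(G)=K\}$ has probability at least $1-Ce^{-cK}$. On $\mathcal R$, let $\rho_i$ be the largest atom of $\Omega_{ii}$ given $G$, for $r<i\le p$. Let $X=\LL(E_{ii})$, and let $X'$ be an independent copy of $X$. Then
\[
 \rho_i^2\le\PP\bigl(\langle\omega,X-X'\rangle=0\mid G\bigr).
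\]
The event on the right says that the square matrix obtained by adding the row $(X-X')^T$ to $G$ is singular. This matrix is spread. So (P2) and the Cauchy--Schwarz inequality give ${\mathbb E}[\rho_i{\bf 1}_{\mathcal R}]\le Ce^{-cK}$.

If a leading principal minor of the block is nonzero, then the next one vanishes for only one value of the new diagonal entry, given all the other entries. Hence $\PP(\rank(\Omega)<p-r\mid G)\le\sum_i\rho_i$ on $\mathcal R$. There are fewer than $K$ terms, so $\pi_{K+1}\ge1-Ce^{-cK}$.

\smallskip
{\em The case $N=K$.} This time let $G$ be the $K\times(K+1)$ matrix with columns $\LL(E_{ik})$, $(i,k)\in\Sigma$, so that $\ker G=\F^\Sigma\cap\ker\LL$. Define a quadratic form on $\F^\Sigma$ by
\[
 f(D)=\begin{cases}D_{r,q}\,D_{r+1,r},&p<q,\\
 D_{r,r}D_{r+1,r+1}-D_{r,r+1}D_{r+1,r},&p=q.\end{cases}
\]
Let $H=\LL(\F^{\Sigma_0})$. Since $K\ge2(p-r)$, we have $|\Sigma_0|\ge K/2$. By Lemmas \ref{lem:kernel} and \ref{lem:spread}(B), the following both hold with probability at least $1-C/\sqrt K$:
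\begin{itemize}
\item $\ker G$ is spanned by a matrix $D$ with $f(D)\ne0$;
\item every nonzero vector in $H^\perp$ has at least $cK$ nonzero coordinates.
\end{itemize}
Condition on such a $G$, and define $y$ as in Proposition \ref{prop:failure}. From $f(D)\ne0$ we get $y\ne0$ and $D\notin\F^{\Sigma_0}$. So $\LL$ is injective on $\F^{\Sigma_0}$, and $H$ has codimension $p-r$. Put
\[
  X_i=\LL(e_iy^T)=\sum_{k=r}^qy_k\,\LL(E_{ik}),\qquad r<i\le p .
\]
Given $G$, these vectors are independent. For $i\ge r+2$, none of the positions $(i,k)$ in the sum lies in $\Sigma$, so $X_i$ is spread. If $p<q$, then $X_{r+1}$ is also spread, because $y_q\ne0$ and $(r+1,q)\notin\Sigma$.

If $p=q$, then $X_{r+1}$ is determined by $G$, and we claim that $X_{r+1}\notin H$. Otherwise there is a $B\in\F^{\Sigma_0}$ with $e_{r+1}y^T-B\in\ker G$, so that $e_{r+1}y^T-B=\lambda D$ for some $\lambda$. Comparing the entries $(r+1,k)$ gives $D_{r,k}=\lambda D_{r+1,k}$ for all $k\ge r$. This contradicts $f(D)\ne0$.

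Now adjoin $X_{r+1},\dots,X_p$ to $H$ one at a time. If each vector before $X_i$ has enlarged the span, then the orthogonal space of the current span has dimension $p-i+1$ and is contained in $H^\perp$. By Lemma \ref{lem:spread}(A), a spread $X_i$ fails to enlarge the span with probability at most $C\theta^{p-i}/\sqrt K$. Summing over $i$, we find that the vectors \eqref{eq:basis} are linearly independent with probability at least $1-C/\sqrt K$. Proposition \ref{prop:failure} gives $\pi_K\le C/\sqrt K$.
\end{proof}

\subsection{Rank one measurements}

It is shown in \cite[Section 4.2]{RWX} that, for $r\le p/2$, almost every real symmetric or Hermitian matrix of rank at most $r$ is determined by one more random rank one measurement than the dimension. The last measurement cannot be omitted.

\begin{coro}
Let $1\le r<p$, and consider either of the following cases.
\begin{itemize}
\item[\rm (A)] $\M$ is the set of real symmetric $p\times p$ matrices of rank at most $r$, $K=pr-r(r-1)/2$, and $x_j\in\R^p$.
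\item[\rm (B)] $\M$ is the set of Hermitian $p\times p$ matrices of rank at most $r$, $K=2pr-r^2$, and $x_j\in\C^p$.
\end{itemize}
Let $(x_1,\dots,x_N)$ have an absolutely continuous distribution. The probability that the numbers $x_j^*Px_j$ determine almost every $P\in\M$ is $1$ for $N\ge K+1$ and $0$ for $N\le K$.
\end{coro}

\begin{proof}
We work in the real vector space of symmetric, respectively Hermitian, matrices with the pairing $\Tr(AP)$. There $\M$ is a real model of dimension $K$. Its complexification consists of the complex symmetric, respectively all complex, matrices of rank at most $r$. The manifold $\{xx^*:x\ne0\}$ is admissible, since a nonzero quadratic or Hermitian form cannot vanish on an open set. The map $x\mapsto xx^*$ is a submersion onto this manifold, so generic statements hold with probability one.

The case $N>K$ follows from Theorem \ref{theo:dimension}, and the case $N<K$ was noted in Section 2. For $N=K$, by Lemma \ref{lem:cut} and Theorem \ref{theo:critical} it suffices to show that $\LL$ is not a homeomorphism of $\M$ onto $\R^K$.

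The matrices of rank less than $r$ have codimension $p-r+1$, respectively $2(p-r)+1$, in $\M$. Both numbers are at least two. If $\LL$ were a homeomorphism, then (F2) would imply that the matrices of rank exactly $r$ form a connected set. This is false, since the signature is locally constant on that set and takes more than one value.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBR} A. Bia{\l}ynicki-Birula and M. Rosenlicht, Injective morphisms of real algebraic varieties, {\em Proc. Amer. Math. Soc.} 13 (1962), 200--203.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, 1998.

\bibitem{BVW} J. Bourgain, V. Vu and P. M. Wood, On the singularity probability of discrete random matrices, {\em J. Funct. Anal.} 258 (2010), 559--603.

\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek and N. Vannieuwenhoven, Algebraic compressed sensing, {\em Appl. Comput. Harmon. Anal.} 65 (2023), 374--406.

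\bibitem{Con} R. Connelly, Generic global rigidity, {\em Discrete Comput. Geom.} 33 (2005), 549--563.

\bibitem{ENP} Y. C. Eldar, D. Needell and Y. Plan, Uniqueness conditions for low-rank matrix recovery, {\em Appl. Comput. Harmon. Anal.} 33 (2012), 309--314.

\bibitem{GGU} F. Gesmundo, A. Grosdos and A. Uschmajew, Identifiability through special linear measurements, arXiv:2505.24328.

\bibitem{Harris} J. Harris, {\em Algebraic Geometry: A First Course}, Springer, 1992.

\bibitem{HKS} Z. Hunter, M. Kwan and L. Sauermann, Exponential anticoncentration of the permanent, arXiv:2509.22577.

\bibitem{KKRT} M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege, Stable low-rank matrix recovery via null space properties, arXiv:1507.07184.

\bibitem{KTT} F. J. Kir\'aly, L. Theran and R. Tomioka, The algebraic combinatorial approach for low-rank matrix completion, {\em J. Mach. Learn. Res.} 16 (2015), 1391--1436.

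\bibitem{Kom} J. Koml\'os, On the determinant of random matrices, {\em Studia Sci. Math. Hungar.} 3 (1968), 387--399.

\bibitem{Odl} A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, {\em J. Combin. Theory Ser. A} 47 (1988), 124--133.

\bibitem{RWX} Y. Rong, Y. Wang and Z. Xu, Almost everywhere injectivity conditions for the matrix recovery problem, {\em Appl. Comput. Harmon. Anal.} 50 (2021), 386--400.

\bibitem{SC} A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, {\em SIAM J. Matrix Anal. Appl.} 31 (2010), 1621--1641.

\bibitem{WX} Y. Wang and Z. Xu, Generalized phase retrieval: measurement number, matrix recovery and beyond, arXiv:1605.08034.

\bibitem{Xu15} Z. Xu, The minimal measurement number for low-rank matrices recovery, arXiv:1505.07204.

\bibitem{Xu26} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.

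\end{thebibliography}
\end{document}
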